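\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\XS}{\boldsymbol{X}_S}
\newcommand{\xs}{\boldsymbol{x}_S}
\newcommand{\Sc}{{\bar S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}

\title{Projected Forests and Sufficient Explanations in high dimension:\\
a sharp logarithmic cost for the ignored variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To compute Sufficient Explanations, Amoukou and Brunel fit one Random Forest
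on $p$ features and project it on small subsets $S$, in order to estimate the
distribution of $Y$ given $\XS$. They prove consistency for fixed $p$, assuming
that the variation within the cells vanishes and that the cells contain
$\sqrt n(\ln n)^\beta$ points. The rate available for projected forests has an
exponent of order $1/p$. We show that, for small subsets, the right order is
$1/\ln p$. For balanced bootstrap forests with occasional random split
directions and leaf size $m\le n^{3/4}$, the integrated Kolmogorov error for a
Lipschitz target is $O\big(\sqrt{\ln n/m}+n^{-c/(|S|\ln p)}\big)$. We need
neither honesty, nor sparsity, nor any assumption that the cells shrink. A
lower bound for CART splits matches the dependence on $p$, and shows that
consistency over our class of distributions holds if and only if $p=n^{o(1)}$.
Finally, drawing a small fraction of the thresholds at random removes $p$ from
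the exponent.
\end{abstract}

\section{Introduction}

A prediction can be explained by feature attributions \citep{shap}, by
decision rules \citep{anchors}, or by a small set of features that suffices to
reproduce it with high probability \citep{wang}. Such a set is called a
Sufficient Explanation. Finding one requires the conditional distribution of
$Y$ given $\XS$ for many subsets $S$, and fitting one model per subset is
costly.

\citet{ab} solve this problem with the Projected CDF Forest, which extracts all
these distributions from a single Random Forest. Their main result (Theorem~4.4
in their paper) is its almost sure consistency. It gives no rate, it keeps $p$
fixed, and it takes the decay of the approximation error as an assumption. The
usual way to verify that assumption is to show that the leaves of the original
trees shrink. However, a leaf has depth $O(\ln n)$, so most variables are never
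cut on its path when $p\gg\ln n$.

In this paper, we show that projected cells shrink much faster than leaves. A
projected cell is an intersection of exponentially many nodes, and it is narrow
in a direction as soon as one of these nodes is.

Our contributions are as follows. We prove a finite-sample bound with exponent
$c/(|S|\ln p)$, which gives almost sure consistency in integrated error for
$p=n^{o(1)}$ (Theorem~\ref{thm:main}). The same theorem recovers the pointwise
result of \citet{ab} for any number of trees and any leaf size $m\gg\ln n$. We
prove that the order $1/\ln p$ cannot be improved for CART splits
(Theorem~\ref{thm:lower}). We then give a small change of the splitting rule
for which the exponent does not depend on $p$ (Theorem~\ref{thm:random}).

\section{Motivations and Related works}

Forest estimators of conditional distributions go back to \citet{mein}.
\citet{edc} prove their almost sure consistency with bootstrap samples and
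leaves of size $\sqrt n(\ln n)^\beta$, and \citet{ab} adapt that proof to
projected forests. Much smaller leaves are known to suffice for the estimation
error of regression trees \citep{ww,bps}. Our treatment of the estimation error
is a bootstrap version of those arguments. What is new here concerns the
approximation error.

Projected forests were introduced by \citet{mda,shaff}, who prove consistency
for conditional means in fixed dimension. The closest quantitative result that
we know is due to \citet{bnj}. They remove one variable from an honest,
subsampled distributional forest, with a density bounded above and below on
$[0,1]^p$. They obtain a pointwise rate $O_P(n^{-r})$ with $r$ of order $1/p$.
This is the exponent of the leaf-diameter bound of \citet{wa}, which does not
improve when $S$ is small. Our result addresses small subsets, which are the
ones used in explanations.

Some results on ordinary forests allow a large $p$, under sparsity with a
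signal condition \citep{ww}, sufficient impurity decrease \citep{chi} or
additivity \citep{kt}. They use the fact that the splits find the variables
that matter for $\E[Y|\X]$. This is not enough for projections, since a
variable that is useless given all the others can be informative once they are
hidden.

Three ideas in our proof have precedents. The contraction in
Lemma~\ref{lem:spread} adapts the analysis of median trees in
\citet[Chapter 20]{dgl}. Counting projected cells appears in \citet{mda}. The
gap between a typical path and the best path of a tree is familiar from
branching random walks \citep{biggins}, although we use no result of that
theory.

\section{Sufficient Explanations and the Projected CDF}

Let $\mathcal D_n$ be an i.i.d.\ sample of size $n$ from the law $P$ of
$(\X,Y)\in\R^p\times\R$, with $2\le p\le n$. Both $p$ and $P$ may depend on
$n$. For $S\subset[p]$, we write $s=|S|$, $\Sc=[p]\setminus S$, and $P_S$ for
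the law of $\XS$. The Projected CDF is $F_S(y|\xs)=P(Y\le y\,|\,\XS=\xs)$.
Subsets of $\R^S$ or $\R^p$ are identified with the corresponding cylinders of
$\R^{p+1}$.

\begin{definition}[\textbf{SDP and Sufficient Explanations}, \citealp{ab}]
The Same Decision Probability of an instance $(\x,y)$ is
$SDP_S(y;\x,t)=P((Y-y)^2\le t\,|\,\XS=\xs)$. Its Sufficient Explanations at
level $\pi$ are the subsets $S$ that are minimal, for inclusion, among those
with $SDP_S(y;\x,t)\ge\pi$.
\end{definition}

The SDP is the conditional probability of an interval. We therefore measure the
quality of an estimator $\widehat F_S$ by
\[
\Delta_S(\xs)=\sup_{y\in\R}\big|\widehat F_S(y|\xs)-F_S(y|\xs)\big|,
\qquad \Err_S=\int\Delta_S\,dP_S .
\]

\section{Rates for the SDP and Sufficient Explanations via Random Forest}

\subsection{Random Forest and Projected CDF Forest}

The forest has $k\ge1$ trees, driven by i.i.d.\ variables
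$\Theta_1,\dots,\Theta_k$ independent of $\mathcal D_n$. Each $\Theta_l$
contains the indexes of a bootstrap sample of size $n$, and i.i.d.\ labels
attached to the vertices of the infinite binary tree. The labels are
independent of the bootstrap and carry the random choices made at the nodes.
For a given tree, $P^*$ is the empirical measure of its bootstrap sample, and
$N(A)=nP^*(A)$. A node is a rectangle $A=A_S\times A_\Sc$. It is split by
intersecting it with $\{x_j\le\tau\}$ and $\{x_j>\tau\}$. The root $\R^p$ has
depth $0$.

To project a tree, one drops $\xs$ from the root and sends it to both children
at each split on a variable outside $S$. The nodes it reaches are those with
$\xs\in A_S$, and we call them \emph{compatible} with $\xs$. Let
\[
R_\ell(\xs)=\bigcap\{A_S:\ A\text{ is compatible with }\xs
\text{ and has depth at most }\ell\}.
\]
Algorithm~1 of \citet{ab} imposes these constraints level by level, and stops
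before fewer than $m\le n$ bootstrap points remain. We only use three
properties of the resulting cell $R(\xs)$:
\begin{itemize}
\item[(P1)] $R(\xs)$ is an intersection of half-spaces $\{x_j\le\tau\}$ or
$\{x_j>\tau\}$ with $j\in S$. It contains $\xs$, and $N(R(\xs))\ge m$.
\item[(P2)] If $N(R_\ell(\xs))\ge m$, then $R(\xs)\subset R_\ell(\xs)$.
\item[(P3)] Two points separated by no threshold of the tree have the same
cell.
\end{itemize}
With an index $l$ for the $l$-th tree, the Projected CDF Forest and its
within-cell variation are
\begin{align*}
\widehat F_S(y|\xs)&=\frac1k\sum_{l=1}^k
P_l^*\big(Y\le y\,\big|\,\XS\in R^{(l)}(\xs)\big),\\
V_S(y,\xs)&=\frac1k\sum_{l=1}^k\ \sup_{\z\in R^{(l)}(\xs)}
\big|F_S(y|\z)-F_S(y|\xs)\big|.
\end{align*}
The same observations choose the splits and fill the cells, so the trees are
not honest.

\subsection{Convergence rate of the Projected CDF Forest}

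Our rate rests on one assumption on the algorithm and two on the data. Fix
$\gamma\in(0,1/3]$ and $\delta\in(0,1]$. A split of $A$ is \emph{admissible} if
each child receives at least $\max(m,\gamma N(A))$ bootstrap points.

\begin{assumption}\label{as:forest}
With probability $\delta$, the label of a node declares it \emph{forced} on a
variable drawn uniformly from $[p]$, and the node can only be split on this
variable. Otherwise the node is \emph{free}. All splits are admissible, and a
node is a leaf only if some variable has no admissible split. Subject to these
rules, the decision at a node is any measurable function of $\mathcal D_n$, the
bootstrap sample, and the labels of the node and its ancestors.
\end{assumption}

This is the modification of Breiman's forest that \citet{ab} invoke to justify
their variation assumption, following \citet{mein} and \citet{shaff}. The main
example, which we call the \emph{CART forest}, maximizes the CART criterion
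over the admissible splits on the candidate variables. The candidates are the
forced variable at a forced node, and \texttt{mtry} random variables at a free
node.

\begin{assumption}\label{as:holder}
Each $X_j$ has no atom, and $\E|X_j|\le1$ for $j\in S$. For some $H\ge1$ and
$a\in(0,1]$,
\[
|F_S(y|\z)-F_S(y|\z')|\le H\|\z-\z'\|_\infty^a
\qquad\text{for all }y\in\R,\ \z,\z'\in\R^S .
\]
\end{assumption}

The moment bound fixes the scale of the features, which may be unbounded.
Smoothness is required of the target $F_S$ only. The way $Y$ depends on the
other variables is unrestricted, and $Y$ may be the output $f(\X)$ of a model.

\begin{assumption}\label{as:dep}
The law of $\X$ has a density $\varrho$ with respect to $P_S\otimes P_\Sc$, and
$\kappa_S=\int\varrho^2\,d(P_S\otimes P_\Sc)$ is finite.
\end{assumption}

Assumption~\ref{as:dep} limits the dependence between the blocks $\XS$ and
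$\X_\Sc$, and allows any dependence inside each block. For a nondegenerate
Gaussian vector,
$\kappa_S=\det\mathrm{Cov}(\XS)/\det\mathrm{Cov}(\XS|\X_\Sc)$. For the
covariance $0.8J_p+5I_p$ used in the simulations of \citet{ab}, where $J_p$ is
the all-ones matrix, this gives $\kappa_S\le1+0.16\,s$ for every $p$.

\begin{theorem}\label{thm:main}
Let the number of trees $k$ be arbitrary.
\begin{enumerate}
\item[(i)] For any law $P$ and any splitting rule, with probability at least
$1-n^{-2}$, for all nonempty $S$, all $\xs$ and all $y$,
\[
\big|\widehat F_S(y|\xs)-F_S(y|\xs)\big|
\le112\sqrt{\frac{s\ln n}{m}}+V_S(y,\xs).
\]
\item[(ii)] There exist $c=c(\gamma,\delta)>0$ and $n_0=n_0(s,\gamma,\delta)$
with the following property. Suppose that
Assumptions~\ref{as:forest} to \ref{as:dep} hold, with $n\ge n_0$,
$1\le s\le p/2$, $m\le n^{3/4}$ and $\kappa_S\le n^{c/s}$. Then, with
probability at least $1-n^{-2}$,
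\[
\Err_S\le112\sqrt{\frac{s\ln n}{m}}+50\,Hs\,n^{-\frac{ac}{s\ln p}} .
\]
\end{enumerate}
\end{theorem}

All the proofs are in the Appendix.

Part (i) contains the theorem of \citet{ab}, with their assumptions read as
they are used in their proof: $F_S(\cdot|\xs)$ is continuous, and
$V_S(y,\xs)\to0$ a.s.\ for each $y$. Indeed, if $m/\ln n\to\infty$, the
Borel--Cantelli lemma gives a.s.\ convergence at all rational $y$, and
P\'olya's theorem gives $\Delta_S(\xs)\to0$ a.s. Their conditions
$m=\Omega(\sqrt n(\ln n)^\beta)$ and $k=O(n^\alpha)$ are thus not needed.

Part (ii) is our main result, and it assumes nothing about $V_S$. For fixed
$s,a,H$ and bounded $\kappa_S$, it gives $\Err_S\to0$ a.s.\ whenever
$\ln n\ll m\le n^{3/4}$ and $\ln p=o(\ln n)$. The error is integrated because
the algorithm can stop early at particular points. For instance, two nodes near
the root may be cut just to the left and just to the right of $x_j$. The proof
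bounds the mass of the points where such a stop occurs.

The factor $\ln p$ has a simple origin. A path of length $L$ has about
$\delta L/p$ forced splits on $X_j$. But exponentially many nodes of depth $L$
are compatible with $\xs$, and each one starts a run of $K$ forced splits on
$X_j$ with probability $(\delta/p)^K$. Some run therefore has length of order
$L/\ln p$. The work lies in showing that enough of these nodes carry mass near
$x_j$, although the free splits are arbitrary and the features are dependent.

\subsection{Optimality of the exponent and random cuts}

Let $(U,Z)$ have density $1+(2u-1)(2z-1)/20$ on $[0,1]^2$. Set $X_1=U$,
$X_2=Y=Z$ and $S=\{1\}$, so that $X_1$ is a proxy for the variable that
determines $Y$. We consider two settings:
\begin{itemize}
\item[(a)] $X_3,\dots,X_p$ are i.i.d.\ uniform on $[0,1]$ and independent of
$(U,Z)$, $\texttt{mtry}=p$, and $m\ge C_\gamma(\ln n)^2$.
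\item[(b)] $X_3=\dots=X_p=Z$, $\texttt{mtry}\ge2$ is arbitrary, and
$m\ge C_\gamma\ln n$.
\end{itemize}
Both satisfy Assumptions~\ref{as:holder} and~\ref{as:dep}, with $H=1$, any $a$,
and $\kappa_S=1+1/3600$.

\begin{theorem}\label{thm:lower}
There is a constant $C_\gamma$, depending only on $\gamma$, such that in both
settings, for $n\ge800$ and any $k$, the CART forest satisfies
\[
\Err_{\{1\}}\ge\frac{\gamma^2}{1800}\,n^{-C_\gamma/\ln p}
\]
with probability at least $1-n^{-2}$.
\end{theorem}

Hence, for fixed $s$ and $m$ a fixed power of $n$, the worst-case exponent of
the CART forest over subsets of size at most $s$ is of exact order $1/\ln p$.
Moreover, the lower bound stays away from zero if $p\ge n^\epsilon$ for a fixed
$\epsilon>0$. For $\ln n\ll m\le n^{3/4}$, the two theorems thus give a
dichotomy. The CART forest is consistent for all such subsets, and all laws
satisfying our assumptions with fixed $a,H$ and bounded $\kappa_S$, \emph{if
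and only if} $\ln p=o(\ln n)$.

This example also shows that Theorem~\ref{thm:main}(ii) cannot be obtained by
bounding the diameter of the original leaves. When $p\gg\ln n$, the leaf of a
given point keeps a width at least $\gamma/3$ along $X_1$, with probability
tending to one (Section~\ref{sec:lower}).

The lower bound uses the fact that balanced splits need many steps to approach
the edge of a node. This suggests adding unbalanced random splits, in the
spirit of \citet{geurts}. For $\delta\le1/2$, define the \emph{forest with
random cuts} as follows. A node is forced with probability $\delta$,
\emph{random} with probability $\delta$, and free otherwise. At a random node,
we draw a variable $j$ and a bootstrap point of the node uniformly, and we cut
at the $j$-th coordinate of this point. The cut is kept if both children have
at least $m$ points, whether or not it is admissible. If it is not kept, the
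node is treated as free. The rest of Assumption~\ref{as:forest} is unchanged.

\begin{theorem}\label{thm:random}
Consider the forest with random cuts, under the other conditions of
Theorem~\ref{thm:main}(ii), and let $p\le n^{c/s}$. Then
\[
\E[\Err_S]\le112\sqrt{\frac{s\ln n}{m}}+50\,Hs\,n^{-ac/s}.
\]
\end{theorem}

The minimax exponent for $a$-H\"older regression in dimension $s$ is $a/(2a+s)$
\citep{stone}. With $m=\lfloor n^{3/4}\rfloor$, a single forest with random
cuts therefore reaches this exponent up to a factor depending only on $\gamma$
and $\delta$, without being refitted on $\XS$.

\subsection{Estimation of the SDP and Sufficient Explanations}

Let $\widehat{SDP}_S$ be the mass that $\widehat F_S(\cdot|\xs)$ gives to
$[y-\sqrt t,y+\sqrt t]$. Then $|\widehat{SDP}_S-SDP_S|\le2\Delta_S(\xs)$ for
all $y$ and $t$, so the upper bounds apply to the SDP, even with a data-driven
radius.

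Suppose now that $t$ is fixed and that explanations are searched in a fixed
family $\mathcal S$, closed under taking subsets. If
$|SDP_S-\pi|>2\Delta_S$ for all $S\in\mathcal S$, then the true and estimated
SDP reach $\pi$ on the same subsets. By Markov's inequality, given the forest,
the probability that a new instance receives a wrong list of Sufficient
Explanations in $\mathcal S$ is at most
\[
P\Big(\min_{S\in\mathcal S}|SDP_S(Y;\X,t)-\pi|\le\zeta\Big)
+\frac2\zeta\sum_{S\in\mathcal S}\Err_S ,\qquad\text{for every }\zeta>0 .
\]
Theorem~\ref{thm:main} bounds the terms with $S\ne\emptyset$. The term
$S=\emptyset$ is $O(\sqrt{\ln n/n})$ by \eqref{eq:ratio} below.

\section{Conclusion}

Projecting a forest on a few variables costs only a factor $\ln p$ in the
exponent of the rate. This cost is necessary for balanced CART splits, and it
disappears with random cuts. Our results concern orders of magnitude: the
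constant $c$ is very small, and the bounds are not numerically informative at
usual sample sizes. A factor $1/s$ is necessary by the minimax bound and a
factor $1/\ln p$ by Theorem~\ref{thm:lower}, but we have not proved that their
product is. Subsets with $s>p/2$ are covered only by
Theorem~\ref{thm:main}(i).

\begin{thebibliography}{99}\small
\bibitem[Amoukou and Brunel(2022)]{ab} S.~I. Amoukou and N.~J-B. Brunel.
Consistent Sufficient Explanations and Minimal Local Rules for explaining any
classifier or regressor. \emph{NeurIPS}, 2022. arXiv:2111.04658.
\bibitem[B\'enard et~al.(2022a)]{mda} C.~B\'enard, S.~Da~Veiga and E.~Scornet.
Mean decrease accuracy for random forests: inconsistency, and a practical
solution via the Sobol-MDA. \emph{Biometrika}, 2022.
\bibitem[B\'enard et~al.(2022b)]{shaff} C.~B\'enard, G.~Biau, S.~Da~Veiga and
E.~Scornet. SHAFF: Fast and consistent Shapley effect estimates via random
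forests. \emph{AISTATS}, 2022.
\bibitem[B\'enard et~al.(2024)]{bnj} C.~B\'enard, J.~N\"af and J.~Josse.
MMD-based variable importance for Distributional Random Forest. \emph{AISTATS},
2024.
\bibitem[Bettinger et~al.(2026)]{bps} J.~Bettinger, F.~Portier and A.~Saumard.
Revisiting local regression: shape regularity, uniform rates, and the limits of
random splits. arXiv:2606.28641, 2026.
\bibitem[Biggins(1976)]{biggins} J.~D. Biggins. The first- and last-birth
problems for a multitype age-dependent branching process. \emph{Adv. Appl.
Probab.}, 1976.
\bibitem[Boucheron et~al.(2005)]{bbl} S.~Boucheron, O.~Bousquet and G.~Lugosi.
Theory of classification: a survey of some recent advances. \emph{ESAIM Probab.
Stat.}, 2005.
\bibitem[Chi et~al.(2022)]{chi} C.-M. Chi, P.~Vossler, Y.~Fan and J.~Lv.
Asymptotic properties of high-dimensional random forests. \emph{Ann. Statist.},
2022.
\bibitem[Devroye et~al.(1996)]{dgl} L.~Devroye, L.~Gy\"orfi and G.~Lugosi.
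\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem[Elie-Dit-Cosaque and Maume-Deschamps(2020)]{edc} K.~Elie-Dit-Cosaque
and V.~Maume-Deschamps. Random forest estimation of conditional distribution
functions and conditional quantiles. arXiv:2006.06998, 2020.
\bibitem[Geurts et~al.(2006)]{geurts} P.~Geurts, D.~Ernst and L.~Wehenkel.
Extremely randomized trees. \emph{Machine Learning}, 2006.
\bibitem[Klusowski and Tian(2024)]{kt} J.~M. Klusowski and P.~M. Tian. Large
scale prediction with decision trees. \emph{J. Amer. Statist. Assoc.}, 2024.
\bibitem[Lundberg and Lee(2017)]{shap} S.~M. Lundberg and S.-I. Lee. A unified
approach to interpreting model predictions. \emph{NeurIPS}, 2017.
\bibitem[Meinshausen(2006)]{mein} N.~Meinshausen. Quantile regression forests.
\emph{J. Mach. Learn. Res.}, 2006.
\bibitem[Ribeiro et~al.(2018)]{anchors} M.~T. Ribeiro, S.~Singh and
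C.~Guestrin. Anchors: high-precision model-agnostic explanations. \emph{AAAI},
2018.
\bibitem[Stone(1982)]{stone} C.~J. Stone. Optimal global rates of convergence
for nonparametric regression. \emph{Ann. Statist.}, 1982.
\bibitem[Wager and Athey(2018)]{wa} S.~Wager and S.~Athey. Estimation and
inference of heterogeneous treatment effects using random forests. \emph{J.
Amer. Statist. Assoc.}, 2018.
\bibitem[Wager and Walther(2015)]{ww} S.~Wager and G.~Walther. Adaptive
concentration of regression trees, with application to random forests.
arXiv:1503.06388, 2015.
\bibitem[Wang et~al.(2021)]{wang} E.~Wang, P.~Khosravi and G.~Van~den~Broeck.
Probabilistic sufficient explanations. \emph{IJCAI}, 2021.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Deviation inequality and proof of Theorem~\ref{thm:main}(i)}

The error of the forest is at most the average of the errors of its trees, and
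each of these is at most $1$. We can work with one tree thanks to the following
consequence of Markov's inequality.
\begin{itemize}
\item[(M)] Suppose that a property of one tree fails with probability at most
$2n^{-5}$. Then, with probability at least $1-n^{-2}$, it fails for at most a
fraction $n^{-2}$ of the $k$ trees.
\end{itemize}
Let $\mathcal C_d$ be the class of intersections of at most $d$ half-spaces
$\{z_i\le\tau\}$ or $\{z_i>\tau\}$ of $\R^{p+1}$. Let
$\eta_d=16\sqrt{d\ln n/n}$.

\begin{lemma}\label{lem:vc}
The event
$G=\{|\sqrt{P^*(B)}-\sqrt{P(B)}|\le\eta_d\text{ for all }d\ge1,\
B\in\mathcal C_d\}$
has probability at least $1-n^{-6}$. On $G$, if $B\subset A$ both belong to
$\mathcal C_d$ and $N(A)>256\,d\ln n$, then $P(A)>0$ and
\begin{equation}\label{eq:ratio}
|P^*(B|A)-P(B|A)|\le64\sqrt{d\ln n/N(A)}.
\end{equation}
On $G$, if $X_j$ has no atom, at most $512\ln n$ bootstrap points share a value
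of $X_j$.
\end{lemma}

\begin{proof}
We use the relative Vapnik--Chervonenkis inequalities
\citep[Theorem 5.1]{bbl}. Let $P_n$ be the empirical measure of $n$ i.i.d.\
points with law $P$. Consider a class of sets with at most $\mathbb S$ traces
on any $2n$ points, and let $\epsilon=2\sqrt{\ln(4\mathbb S/\beta)/n}$. Then
each of the inequalities
\[
P(B)-P_n(B)\le\epsilon\sqrt{P(B)},\qquad P_n(B)-P(B)\le\epsilon\sqrt{P_n(B)}
\]
holds for all $B$ in the class with probability at least $1-\beta$. Together
they imply $|\sqrt{P_n(B)}-\sqrt{P(B)}|\le\epsilon$.

For $\mathcal C_d$ we have $\mathbb S\le(2(p+1)(2n+1))^d\le n^{5d}$, so
$\beta=n^{-9d}$ gives $\epsilon\le\eta_d/2$. Apply the result to $(P,P_n)$, and
then to $(P_n,P^*)$ conditionally on $\mathcal D_n$. The total failure
probability is at most $4\sum_{d\ge1}n^{-9d}\le n^{-6}$.

On $G$, the condition on $N(A)$ means $\sqrt{P^*(A)}>\eta_d$, so $P(A)>0$.
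Moreover,
\[
\Big|\sqrt{P^*(B|A)}-\sqrt{P(B|A)}\Big|
\le\frac{|\sqrt{P^*(B)}-\sqrt{P(B)}|
+\sqrt{P(B|A)}\,|\sqrt{P^*(A)}-\sqrt{P(A)}|}{\sqrt{P^*(A)}}
\le\frac{2\eta_d}{\sqrt{P^*(A)}} .
\]
Both square roots on the left lie in $[0,1]$, which gives \eqref{eq:ratio}.
Finally, apply the definition of $G$ to $\{v-\epsilon<X_j\le v\}$ and let
$\epsilon\to0$. This gives $N(X_j=v)\le n\eta_2^2=512\ln n$.
\end{proof}

Apply \eqref{eq:ratio} with $A=R(\xs)$, $B=A\cap\{Y\le y\}$ and $d=3s$. Since
$P(B|A)$ is an average of $F_S(y|\cdot)$ over $A$, property (P1) gives on $G$,
for all $S\neq\emptyset$, $\xs$ and $y$,
\begin{equation}\label{eq:tree}
\big|P^*(Y\le y\,|\,R(\xs))-F_S(y|\xs)\big|
\le111\sqrt{\frac{s\ln n}{m}}+\sup_{\z\in R(\xs)}|F_S(y|\z)-F_S(y|\xs)| .
\end{equation}
If $N(A)\le256\,d\ln n$, this inequality is trivial. Part (i) follows from (M)
and $n^{-2}\le\sqrt{s\ln n/m}$.

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

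The idea is to expose the tree in two stages. The first $L$ levels create many
nodes that are able to separate $x_j$ from another value $u$. In the next $L$
levels, one of them does so. We set
\[
g=\frac\gamma2,\quad q=\frac\delta p,\quad b=\frac{g\delta}{96},\quad
L=\Big\lfloor\frac{\ln n}{16s\ln(1/g)}\Big\rfloor,\quad
c_1=\frac{b}{32\ln(1/g)},\quad c=\frac{gc_1}{2\log_2(2/\delta)} .
\]
Throughout, $n\ge n_0(s,\gamma,\delta)$ is large enough. In particular $L\ge2$
and
\begin{equation}\label{eq:scales}
2^{2sL}\le g^{-2sL}\le n^{1/8},\qquad
n^{c_1/s}\le e^{bL}\le2^L\le n^{1/16},\qquad
\kappa_S\le n^{c/s}\le e^{bL/2}.
\end{equation}

We fix the data and the bootstrap sample, and we suppose that $G$ holds. Only
the labels remain random. Let $\mathcal F_\ell$ be the $\sigma$-field of the
labels at depths less than $\ell$; it determines the nodes of depth at most
$\ell$. A node is \emph{heavy} if its depth is at most $2L$ and
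$P(A)\ge n^{-1/8}$. Let $\mathcal A_\ell$ be the set of heavy nodes of depth
$\ell$, and
\[
\Gamma_\ell=\sum_{A\in\mathcal A_\ell}P(A)\,P_\Sc(A_\Sc),\qquad
\omega=1-\sum_{A\in\mathcal A_L}P(A).
\]
We state four lemmas, deduce the theorem, and then prove them. Except where
Assumption~\ref{as:forest} is mentioned, they also hold for the forest with
random cuts.

\begin{lemma}\label{lem:heavy}
Every heavy node $A$ has $N(A)\ge n^{7/8}/2$ and is split. If its split is
admissible, each child $A'$ satisfies $gP(A)\le P(A')\le(1-g)P(A)$. Under
Assumption~\ref{as:forest}, every node of depth $\ell\le2L$ is heavy and has
$P(A)\le(1-g)^\ell$; in particular $\omega=0$.
\end{lemma}

\begin{lemma}\label{lem:spread}
We have $\E\,\Gamma_L\le e^{-8bL}$. Under Assumption~\ref{as:forest},
$\Gamma_L\le e^{-8bL}$ with probability at least $1-n^{-6}$.
\end{lemma}

Fix $j\in S$ and $\lambda\in(0,1]$, and let $\langle v,u\rangle$ be the closed
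interval with endpoints $v$ and $u$. A node $A\in\mathcal A_L$ is \emph{useful}
for $(\xs,u)$ if it is compatible with $\xs$ and
\[
P\big(X_j\in\langle x_j,u\rangle\,\big|\,\X\in A\big)>\lambda .
\]

\begin{lemma}\label{lem:useful}
For all $u\in\R$ and $M>0$,
\[
P_S\{\xs:\text{ fewer than $M$ nodes are useful for }(\xs,u)\}
\le4\lambda+2\omega+4M\sqrt{\kappa_S\Gamma_L}.
\]
\end{lemma}

For $\varepsilon\in(0,1]$, let $T=\varepsilon^{-1/2}$ and let $\mu$ be the
uniform law on $[-T-1,T+1]$. Let $I_j(\xs)$ be the $j$-th side of
$R_{2L}(\xs)$, and
\[
Q_j=(P_S\otimes\mu)\{(\xs,u):u\in I_j(\xs)\}.
\]

\begin{lemma}\label{lem:error}
The integrated error of the tree is at most
\[
111\sqrt{\frac{s\ln n}{m}}+4n^{-1/8}
+H\Big(\sum_{j\in S}\big(\sqrt\varepsilon+4Q_j/\sqrt\varepsilon\big)\Big)^a .
\]
\end{lemma}

\noindent\textit{Proof of Theorem~\ref{thm:main}(ii).} We choose
\[
K=\Big\lfloor\frac{bL}{\ln(1/q)}\Big\rfloor,\qquad \lambda=(1-g)^K,\qquad
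M=e^{2bL},\qquad\varepsilon=\exp\Big(-\frac{gbL}{\ln(1/q)}\Big).
\]
Since $\ln(1/q)\ge\ln2>g>b$, we have
\[
K\le L,\qquad q^K\ge e^{-bL},\qquad \lambda\le e^{g}\varepsilon,\qquad
1/n\le e^{-bL}\le\varepsilon .
\]

Condition on $\mathcal F_L$, and fix $j\in S$ and a pair $(\xs,u)$. Let $A$ be
a useful node. Let $E_A$ be the event that $A$ is forced on $j$, that its child
compatible with $\xs$ is forced on $j$, and so on for $K$ consecutive nodes.
Each of these nodes is determined by the labels above it, so $E_A$ has
probability $q^K$. The event $E_A$ depends only on the labels in the subtree of
$A$. Hence the events $E_A$ are independent.

On $E_A$, the run ends at a compatible node $A'$ of depth $L+K\le2L$. This node
differs from $A$ only by its $j$-th side $J$. By Lemma~\ref{lem:heavy},
\[
P(X_j\in J\,|\,\X\in A)=P(A')/P(A)\le\lambda .
\]
As $A$ is useful, the interval $J$ cannot contain $\langle x_j,u\rangle$. It
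contains $x_j$, so $u\notin J$, and therefore $u\notin I_j(\xs)$. If the pair
has at least $M$ useful nodes, we obtain
\[
\mathbb P(u\in I_j(\xs)\,|\,\mathcal F_L)\le(1-q^K)^M\le\exp(-e^{bL})\le n^{-7}.
\]
By Fubini's theorem and Markov's inequality, such pairs contribute at most
$1/n$ to $Q_j$, except with probability $n^{-6}$.

Suppose that $\Gamma_L\le e^{-8bL}$. By Lemma~\ref{lem:useful} and
\eqref{eq:scales}, the other pairs contribute at most $4\lambda+4e^{-bL}$.
Since $g\le1/6$, we get
\[
Q_j\le(4e^{1/6}+5)\,\varepsilon\le10\varepsilon .
\]
Counting the failure of $G$ and of the bound on $\Gamma_L$, this holds together
with $G$ for all $j\in S$, except with probability $(s+2)n^{-6}\le2n^{-5}$. By
Lemma~\ref{lem:error} and (M), with probability at least $1-n^{-2}$,
\[
\Err_S\le111\sqrt{s\ln n/m}+4n^{-1/8}+H(41s\sqrt\varepsilon)^a+n^{-2}.
\]
Finally $\ln(1/q)\le\log_2(2/\delta)\ln p$, so \eqref{eq:scales} gives
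$n^{-1/8}\le\sqrt\varepsilon\le n^{-c/(s\ln p)}$. This proves the
theorem.\qed

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:heavy}.}
A heavy node $A$ and its children belong to $\mathcal C_{2L+1}$, and
$\eta_{2L+1}/\sqrt{P(A)}=O(n^{-7/16}\ln n)$. For large $n$ this gives
\[
N(A)\ge n^{7/8}/2\ge3\max(m,512\ln n).
\]
When a threshold moves along any variable, the number of points on its left has
jumps of size at most $512\ln n\le N(A)/3$. So every variable has a split with
both counts in $[N(A)/3,2N(A)/3]$. Such a split is admissible, hence $A$ is not
a leaf. If $A'$ is a child for an admissible split, then
\[
\sqrt{P(A')}\ge\sqrt{\gamma P^*(A)}-\eta_{2L+1}
\ge\sqrt{\gamma P(A)}-2\eta_{2L+1}\ge\sqrt{gP(A)} .
\]
Applying this to the other child gives the upper bound. Under
Assumption~\ref{as:forest} all splits are admissible. Since
$g^{2L}\ge n^{-1/8}$, induction gives $g^\ell\le P(A)\le(1-g)^\ell$ at every
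depth $\ell\le2L$.\qed

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:spread}.}
Give a node the weight $w_A=P(A)P_\Sc(A_\Sc)$. A split on a variable of $S$
preserves the total weight. A split on a variable of $\Sc$ partitions $A_\Sc$,
so its children $A',A''$ have total weight at most
$\max(P(A'),P(A''))\,P_\Sc(A_\Sc)$. This is at most $w_A$ in general, and at
most $(1-g)w_A$ if $A$ is heavy and forced.

Let $\xi_A$ be the indicator that $A$ is forced on a variable of $\Sc$. The
parent of a heavy node is heavy, so
\[
\Gamma_{\ell+1}\le\Gamma_\ell-g\sum_{A\in\mathcal A_\ell}w_A\xi_A,
\qquad \Gamma_0=1 .
\]
Given $\mathcal F_\ell$, the $\xi_A$ are independent, with mean
$\delta(p-s)/p\ge\delta/2$. Hence
$\E\,\Gamma_L\le(1-g\delta/2)^L\le e^{-8bL}$.

Now suppose that Assumption~\ref{as:forest} holds, and let $L/2\le\ell<L$. The
weights at depth $\ell$ are at most $e^{-gL/2}\le e^{-48bL}$. By Chernoff's
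bound, a sum of independent $[0,w]$-valued variables with mean $\bar w$ is
below $\bar w/2$ with probability at most $e^{-\bar w/(8w)}$. So, on the event
$\Gamma_\ell>e^{-8bL}$,
\[
\mathbb P\big(\Gamma_{\ell+1}>(1-g\delta/4)\Gamma_\ell\,\big|\,
\mathcal F_\ell\big)\le\exp(-\delta e^{40bL}/16)\le n^{-7}.
\]
There are between $L/3$ and $n$ such levels. Except with probability $n^{-6}$,
either $\Gamma_\ell\le e^{-8bL}$ at one of them, or each of them contracts
$\Gamma_\ell$ by the factor $1-g\delta/4$. The sequence $\Gamma_\ell$ is
nonincreasing and $(1-g\delta/4)^{L/3}\le e^{-8bL}$, so
$\Gamma_L\le e^{-8bL}$ in both cases.\qed

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:useful}.}
For $A\in\mathcal A_L$, let
\[
\theta_A(\xs)=P(\X\in A\,|\,\XS=\xs)
=\mathbf 1_{\xs\in A_S}\int_{A_\Sc}\varrho(\xs,\z)\,P_\Sc(d\z).
\]
Then $\int\theta_A\,dP_S=P(A)$, and $\sum_A\theta_A\le1$ almost everywhere.

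We first show that the useful nodes carry most of these weights. Let $\nu$ be a
probability measure on $\R$. The set $\{v\le u:\nu([v,u])\le\lambda\}$ is an
increasing union of intervals of measure at most $\lambda$, and the same holds
on the right of $u$. Thus
$\nu\{v:\nu(\langle v,u\rangle)\le\lambda\}\le2\lambda$. Taking for $\nu$ the
law of $X_j$ given $\X\in A$, we get
\[
P\big(\X\in A,\ A\text{ is not useful for }(\XS,u)\big)\le2\lambda P(A).
\]
Let $W(\xs)$ be the sum of $\theta_A(\xs)$ over the nodes that are useful for
$(\xs,u)$. Summing over $A$ gives $\int(1-W)\,dP_S\le2\lambda+\omega$, and so
\begin{equation}\label{eq:W}
P_S(W<1/2)\le4\lambda+2\omega .
\end{equation}

We next show that the weights are spread over many nodes. Let
$\kappa(\xs)=\int\varrho(\xs,\z)^2P_\Sc(d\z)$. The Cauchy--Schwarz inequality
gives $\theta_A(\xs)\le\sqrt{P_\Sc(A_\Sc)\kappa(\xs)}$. A second application
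gives
\begin{equation}\label{eq:collision}
\int\sum_A\theta_A^2\,dP_S
\le\Big(\sum_AP_\Sc(A_\Sc)\int\theta_A\,dP_S\Big)^{1/2}
\Big(\int\kappa\sum_A\theta_A\,dP_S\Big)^{1/2}
\le\sqrt{\Gamma_L\,\kappa_S}.
\end{equation}
If $W(\xs)\ge1/2$ and fewer than $M$ nodes are useful, then
$1/4\le W(\xs)^2\le M\sum_A\theta_A(\xs)^2$. By \eqref{eq:collision} and
Markov's inequality, such points have mass at most
$4M\sqrt{\kappa_S\Gamma_L}$. Adding \eqref{eq:W} ends the proof.\qed

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:error}.}
We first control early stopping. There are fewer than $2^{2L}$ splits at depths
less than $2L$. Their thresholds cut $\R^S$ into at most $2^{2sL}\le n^{1/8}$
boxes, and $R_{2L}(\cdot)$ is constant on each box. On $G$, a value $R$ of this
map with $N(R)<m$ satisfies
\[
P_S(R)\le\big(\sqrt{m/n}+\eta_{2s}\big)^2\le4n^{-1/4}.
\]
Since $\xs\in R_{2L}(\xs)$, the points with $N(R_{2L}(\xs))<m$ have mass at
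most $4n^{-1/8}$.

At every other point, (P2) gives $R(\xs)\subset R_{2L}(\xs)$. The supremum in
\eqref{eq:tree} is at most $1$, and $H\ge1$. By Assumption~\ref{as:holder}, it
is thus at most $H(\sum_{j\in S}\min(1,|I_j(\xs)|))^a$, where $|\cdot|$ denotes
length. The interval $I_j(\xs)$ contains $x_j$, so for $|x_j|\le T$,
\[
\min(1,|I_j(\xs)|)\le\big|I_j(\xs)\cap[x_j-1,x_j+1]\big|
\le4T\mu(I_j(\xs)).
\]
As $P(|X_j|>T)\le1/T$, we get
$\int\min(1,|I_j|)\,dP_S\le\sqrt\varepsilon+4Q_j/\sqrt\varepsilon$. We conclude
by integrating \eqref{eq:tree} and applying Jensen's inequality.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We show that most trees have no threshold on $X_1$ near $0$. An admissible
split multiplies $N$ by at most $1-\gamma$, so all depths are at most
$D=\lfloor\ln n/\gamma\rfloor$.

Work on $G$. Let $A$ be a node, or a child of a node for any admissible split,
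and let $B$ be its intersection with a coordinate half-space. In setting (a),
these sets belong to $\mathcal C_{D+1}$. In setting (b), they agree with sets
of $\mathcal C_4$ on the support of $P$. Since $N(A)\ge m$, for $C_\gamma$
large enough \eqref{eq:ratio} gives
\begin{equation}\label{eq:close}
|P^*(B|A)-P(B|A)|\le\min(1/40,\gamma/2).
\end{equation}
We may also assume $m\ge1024\ln n$.

Let $I\times J\subset[0,1]^2$ be the range of $(U,Z)$ in $A$. Given $\X\in A$,
the density of $(U,Z)$ relative to the uniform law on $I\times J$ lies in
$[19/21,21/19]$. So the bootstrap distribution function of $Y$ in $A$ is within
$2/21+1/40<1/8$ of the uniform one on $J$. Integrating over $J$, the bootstrap
mean $\bar Y_A$ is within $|J|/8$ of the midpoint of $J$.

\paragraph{Free splits avoid $X_1$.}
The CART criterion of a split of $A$ into $A',A''$ is
\[
\frac{N(A')N(A'')}{N(A)^2}\,(\bar Y_{A'}-\bar Y_{A''})^2 .
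\]
For an admissible split on $X_1$, both children have the range $J$ for $Z$. The
criterion is then at most $\frac14(|J|/4)^2=|J|^2/64$.

Let $A$ be free with $N(A)\ge3m$. In both settings, one of its candidate
variables equals $Z$. Ties have size at most $512\ln n\le N(A)/3$, so this
variable has an admissible split with proportions in $[1/3,2/3]$. The midpoints
of the two parts of $J$ are $|J|/2$ apart, so the two means differ by at least
$3|J|/8$. The criterion is then at least $\frac29(3|J|/8)^2=|J|^2/32$. Hence
$A$ is not split on $X_1$.

If $N(A)<3m$, the children of $A$ have fewer than $2m$ points and are leaves.
Each path therefore contains at most one free split on $X_1$.

\paragraph{Forced splits on $X_1$ are few.}
Let $K=\lfloor4\ln n/(\gamma\ln p)\rfloor$. Take a union bound over the paths
of the binary tree and the subsets of their first $D$ vertices. The probability
that some path has more than $K$ forced splits on $X_1$ is at most
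\[
4^Dp^{-(K+1)}\le n^{2/\gamma}n^{-4/\gamma}\le n^{-6}.
\]
Call a tree \emph{good} if $G$ holds and no such path exists. In a good tree,
each path has at most $K+1$ splits on $X_1$.

\paragraph{A good tree has no threshold near $0$.}
By \eqref{eq:close}, a split on $X_1$ leaves to each child at least a fraction
$\frac{19}{21}\cdot\frac\gamma2\ge\frac\gamma3$ of the length of $I$. The left
child of a threshold $\tau$ has its range for $U$ inside $[0,\tau]$, so
$\tau\ge(\gamma/3)^{K+1}$. In addition, $U$ is uniform and $N(U\le\tau)\ge m$,
so $\sqrt\tau\ge\sqrt{m/n}-\eta_1\ge n^{-1/2}$. Set
\[
h=\max\big((\gamma/3)^{K+1},1/n\big).
\]
By (P3), the estimate of a good tree does not depend on $x_1\in[0,h)$.

\paragraph{Error of the forest.}
By (M), with probability at least $1-n^{-2}$, all trees but a fraction $n^{-2}$
are good. Then $\widehat F_{\{1\}}(1/2\,|\,\cdot)$ is within $n^{-2}$ of a
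constant on $[0,h)$. The target $F_{\{1\}}(1/2\,|\,u)=1/2-(2u-1)/80$ has slope
$-1/40$, so its $L^1$ distance to any constant on $[0,h)$ is at least
$h^2/160$. Since $h\ge1/n$ and $n\ge800$,
\[
\Err_{\{1\}}\ge\frac{h^2}{160}-\frac h{n^2}\ge\frac{h^2}{200}
\ge\frac{\gamma^2}{1800}\,n^{-\frac{8\ln(3/\gamma)}{\gamma\ln p}} .
\]
This proves the theorem.\qed

\medskip
The path of a fixed point $\x$ contains a forced split on $X_1$ with
probability at most $D/p$. Otherwise, on $G$, it contains at most one split on
$X_1$, and the leaf of $\x$ has width at least $\gamma/3$ along $X_1$. This
proves the claim on leaves made after Theorem~\ref{thm:lower}.

\subsection{Proof of Theorem~\ref{thm:random}}

We use Lemmas~\ref{lem:heavy} to \ref{lem:error} with
$\lambda=\varepsilon=e^{-bL}$ and $M=e^{2bL}$. As before, we fix data and a
bootstrap sample for which $G$ holds.

Heavy nodes are split. So the path of a point that lies in no node of
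$\mathcal A_L$ meets a first non-heavy node at depth at most $L$. None of these
first nodes is an ancestor of another, so there are at most $2^L$ of them. By
\eqref{eq:scales}, $\omega\le2^Ln^{-1/8}\le\varepsilon$.

Condition on $\mathcal F_L$, and let $A$ be useful for $(\xs,u)$. Since $X_j$
has no atom, \eqref{eq:ratio} shows that the fraction of the bootstrap points
of $A$ with $\min(x_j,u)<X_j\le\max(x_j,u)$ is at least
\[
\lambda-64\sqrt{(L+2)\ln n/N(A)} .
\]
Discard the points at the upper endpoint, and those whose cut would leave fewer
than $m$ points in a child. This removes at most $2m+1024\ln n$ points. Since
$N(A)\ge n^{7/8}/2$, $m\le n^{3/4}$ and $\lambda\ge n^{-1/16}$, at least
$\lambda N(A)/2$ points remain for large $n$. A random cut on $X_j$ at any of
them is kept, and it separates $x_j$ from $u$.

Thus each useful node excludes $u$ from $I_j(\xs)$ with probability at least
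$q\lambda/2$, independently of the others. We have
$p\le n^{c/s}\le e^{bL/2}$. So, for a pair with at least $M$ useful nodes,
\[
\mathbb P(u\in I_j(\xs)\,|\,\mathcal F_L)\le e^{-Mq\lambda/2}
\le\exp(-\delta e^{bL/2}/2)\le\varepsilon .
\]
Lemmas~\ref{lem:spread} and~\ref{lem:useful} and Jensen's inequality now give
\[
\E\,Q_j\le\varepsilon+4\lambda+2\varepsilon
+4M\sqrt{\kappa_S\,\E\,\Gamma_L}\le11\varepsilon .
\]
Apply Lemma~\ref{lem:error} and Jensen's inequality again, and add the
probability that $G$ fails. We obtain
\[
\E[\Err_S]\le111\sqrt{s\ln n/m}+4n^{-1/8}+H(45s\sqrt\varepsilon)^a+n^{-6}.
\]
Since $n^{-1/8}\le\sqrt\varepsilon\le n^{-c/s}$ by \eqref{eq:scales}, the
theorem follows.\qed

\end{document}
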